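\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dm}{\Delta_{\min}}

\title{Decentralized Multi-agent Multi-armed Bandit with Heterogeneous Noise: Finite-time Regret and the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit problem of Xu and Klabjan, in which $M$ clients with different reward distributions communicate over time-varying random graphs and seek the best of $K$ arms on average. Existing regret bounds charge every client and arm for the worst noise in the system. We determine how regret depends on the whole matrix $\Sigma$ of reward standard deviations. For rewards in $[0,1]$, gaps at least $\Delta$, and Erd\H{o}s--R\'enyi graphs with any edge probability $c>0$, an algorithm that knows none of $\Sigma,\Delta,c$ has per-client regret
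\[
O\Big(\Big(\frac{\|\Sigma^\top\mathbf 1\|^2}{M^3\Delta}+\frac KM\Big)\log T\Big)
+\tilde O\Big(\frac{\|\Sigma\|^2}{M^2\Delta}+\frac1{cM}+K\Big).
\]
Here $\|\Sigma\|$ is the spectral norm and $\tilde O$ hides one factor $\log(KM\Delta^{-1}\log T)$. Apart from this factor and the additive $K$, every term has a matching lower bound. The spectral term can dominate until $T$ is exponential in $M$. With one parameter tuned, the same finite-time analysis gives the best possible coefficient of $\log T$ on every instance. We also show that the mean-gap independent regret is $\|\Sigma\|\sqrt T/M$, up to lower-order terms and a factor $\sqrt{\log K}$ that some $\Sigma$ require.
\end{abstract}

\section{Introduction}

In a stochastic Multi-armed Bandit (MAB), a player repeatedly pulls one of $K$ arms and tries to lose little against the best one \cite{lr,ls}. In the multi-agent version with heterogeneous rewards \cite{shi,zhu}, each of $M$ clients has its own distribution for each arm, and an arm is judged by its mean reward averaged over the clients. No client can find the best arm alone. In a decentralized system, information travels only along the edges of a graph.

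Xu and Klabjan \cite{xk} studied this problem on time-varying random graphs. Their main theorem gives $O(\log T)$ regret, conditionally on a likely event, for uniformly random connected graphs and for Erd\H{o}s--R\'enyi (E-R) graphs whose edge probability $c$ tends to $1$ as $T$ grows. They also prove a mean-gap independent bound of order $\sqrt T\log T$. The strongest subsequent result for E-R graphs that we know is due to Liu et al.\ \cite{liu}. It allows every $c>0$ and gives per-client regret
\begin{equation}\label{eq:liu}
O\Big(\sum_{i:\Delta_i>0}\frac{\log T}{M\Delta_i}+\frac{K\log T}{c}\Big),
\end{equation}
where $\Delta_i$ is the gap of arm $i$. On fixed graphs, near-optimal gap-dependent bounds appear in \cite{zhang,hu}, and the worst-case regret is $\sqrt{KT/M}$ plus a communication term, up to logarithms \cite{qiu}.

These results allow heterogeneous means but treat the noise as homogeneous. Although the model in \cite{xk} has a noise level for each client and arm, the algorithm is given an upper bound on all of them and pays for it everywhere. The algorithms of \cite{xk,liu} also keep the pull counts of different clients close. This is wasteful when an arm is noisy at a few clients and predictable at the others.

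With unequal noise, two costs separate. Let $\sigma_i^m$ be the standard deviation of arm $i$ at client $m$. Estimating the arm to accuracy $\eps$ takes sample sizes with $\sum_m(\sigma_i^m)^2/N_{mi}\lesssim(M\eps)^2$. The least \emph{number of pulls} is given by Neyman's allocation \cite{neyman} and depends on the average of $\sigma_i^m$ over $m$. This cost multiplies $\log T$. However, until a good arm is found, all clients incur regret, including those with nothing left to learn. The least \emph{number of rounds} therefore matters as well, and it depends on how the arms compete for the time of the same clients. It equals $\|\Sigma\|^2/(M\eps)^2$, where $\Sigma=(\sigma_i^m)$.

We propose an algorithm that pays the two costs separately. It screens arms at low confidence, on a schedule read from a leading singular vector of the estimated $\Sigma$. An arm that looks bad is suspended and later tested at high confidence. The test uses nearly the least possible number of pulls, and it is delayed so that the clients who finish early already have a very good arm to play.

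Our main result, Theorem~\ref{th:main}, is an unconditional finite-time bound that covers all settings of \cite{xk} and every $c>0$. Its coefficient of $\log T$ can be brought arbitrarily close to the optimal one, and it can be $M^2$ times smaller than that of the first term of \eqref{eq:liu}. The remainder is governed by the spectral norm and the flooding time of the graphs. Theorem~\ref{th:lower} gives lower bounds for these three parts. Theorem~\ref{th:free} replaces the rate $\sqrt{KT/M}$ by $\|\Sigma\|\sqrt T/M$, with a lower bound for every $\Sigma$. To our knowledge, the role of the spectral norm in the regret is new.

Section 2 states the problem and the algorithm. Section 3 presents the guarantees, and Section 4 evaluates them on examples. Further background and all proofs are in the Appendix.

\section{Problem Formulation and Methodologies}

\subsection{Problem Formulation}

There are $M$ labeled clients, $K\ge2$ arms and a horizon $T\ge3$, and the clients know these three numbers. In round $t$, client $m$ pulls an arm $a_m^t$, observes its reward, and exchanges messages with its neighbors in an undirected graph $G_t$. Arm $i$ at client $m$ has reward distribution $\nu_i^m$ on $[0,1]$, with mean $\mu_i^m$ and standard deviation $\sigma_i^m$. Rewards are independent across rounds and clients. The collection $(\nu_i^m)$ is called an instance.

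Put $\mu_i=\frac1M\sum_m\mu_i^m$, fix a maximizer $i^*$, and let $\Delta_i=\mu_{i^*}-\mu_i$. Ties are allowed, and $\Dm$ denotes the smallest positive gap. If $n_{m,i}(t)$ counts the pulls of arm $i$ by client $m$ in the first $t$ rounds, the regret is
\[
R_T=\frac1M\sum_{t=1}^T\sum_{m=1}^M\Delta_{a_m^t}=\frac1M\sum_{m,i}\Delta_i\,n_{m,i}(T).
\]
This is the regret of \cite{liu} divided by $M$. The definition displayed in \cite{xk} uses the local mean of the pulled arm instead, and is bounded there through the number of sub-optimal pulls. We bound that number too.

The $M\times K$ matrix $\Sigma=(\sigma_i^m)$ has a row per client and a column per arm, and $\bar\sigma_i=\frac1M\sum_m\sigma_i^m$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural, and the constants in $O(\cdot)$ in our results are absolute.

\subsection{Algorithms}

The algorithm has one parameter $\eta\in(0,1/32]$ and runs in phases $r=1,2,\dots$. Let
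\begin{gather*}
\ell=\log T,\qquad B=2+\log(1/\eta),\qquad s=\lceil\log_2(KM\ell/\eta)\rceil,\\
\eps_r=2^{-r},\qquad h_r=12(r+s),\qquad n_r=\Big\lceil\frac{Bh_r}{\eta\eps_r}\Big\rceil,\qquad \ell_r=\ell+\frac{4Bh_r}{\eta^2}.
\end{gather*}
Phase $r$ estimates the arms in an active set $S_r$ to accuracy $\eps_r$. The confidence exponent is $h_r$ for screening and $\ell_r$ for tests, and tests are delayed by $s$ phases.

\subsubsection{Spectral Schedule}

Given variance estimates $\hat v_i^m$, form the $M\times|S_r|$ matrix with entries $A_{mi}=\sqrt{\max\{\hat v_i^m-\eps_r,0\}}$. Choose a strictly positive vector $u$ with $AA^\top u\le\|A\|^2u$ entrywise, by taking the unit Perron vector of each irreducible block of the symmetric matrix $AA^\top$. Client $m$ is assigned
\begin{equation}\label{eq:schedule}
N_{mi}=n_r+\Big\lceil\frac{8h_rw_{mi}}{(M\eps_r)^2}\Big\rceil
\text{ pulls of arm }i,\qquad\text{where }w_{mi}=\frac{A_{mi}(A^\top u)_i}{u_m}.
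\end{equation}

\subsubsection{Equal-stake Test}

A \emph{bet} is a pair $(\lambda,x)$ with $\lambda>0$, $x\in[0,1]$ and $\lambda(1-x)\le1-\eta$. It adds to a reward $y$ the correction
\[
\phi_{\lambda,x}(y)=\frac{g(\lambda(y-x))}{\lambda},\qquad g(z)=-z-\log(1-z).
\]
Let $\mathcal A_r$ be the set of bets in which $x$ is a multiple of $\eps_r$ and $\lambda=\eps_r(1-\eta)^{-j}$ for an integer $0\le j\le\lceil\eta^{-1}\log(4^r\ell)\rceil$.

Suppose that in phase $r$ arm $i$ has estimated gap $\hat\Delta_i\ge\eps_r/\eta$. Let $\hat\Phi_i^m(\lambda,x)$ be an average of $\phi_{\lambda,x}$ over samples of this arm at client $m$, and define
\begin{equation}\label{eq:What}
\hat W(\kappa)=\frac1M\sum_m\min_{(\lambda,x)\in\mathcal A_r}\Big\{\hat\Phi_i^m(\lambda,x)+\frac\kappa\lambda\Big\}.
\end{equation}
To \emph{plan} the test, solve $\hat W(\hat\kappa)=(1-7\eta)\hat\Delta_i$, which has a unique positive root (Proposition~\ref{pr:test}). Let $(\lambda_m,x_m)$ attain the minima at $\hat\kappa$, and set
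\[
\Lambda=\frac{\ell_r}{\hat\kappa\sum_m1/\lambda_m},\qquad N'_m=\Big\lceil\frac\Lambda{\lambda_m}\Big\rceil,\qquad\lambda_m'=\frac\Lambda{N'_m}.
\]
To \emph{run} it, client $m$ pulls the arm $N'_m$ times and reports the average $Z_m$ of $X+\phi_{\lambda'_m,x_m}(X)$ over the new rewards $X$. The outcome is the upper confidence bound
\[
Z=\frac1M\sum_mZ_m+\frac{\ell_r}{M\Lambda}.
\]
The sample sizes differ, but all clients have the same total stake $N'_m\lambda'_m=\Lambda$. For this reason $Z$ bounds $\mu_i$ directly, with no union bound over the $M$ local means.

\subsubsection{Main Algorithm}

Algorithm~\ref{alg} combines the two routines. Reports are tagged with their sender and step, and in every round each client forwards the reports it holds. To \emph{wait} in phase $r$, a client pulls the previous leader $b_{r-1}$, discarding the rewards, until it holds all $M$ reports of the current step. Ties are broken by a fixed rule, so all clients make the same decisions, though not at the same time.

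\begin{algorithm}[h]
\caption{Spectral Elimination, at client $m$}\label{alg}
Initialization: $S_1=\{1,\dots,K\}$ and $b_0=1$\;
\For{$r=1,2,\dots$}{
\textbf{Pilot step.} For each $i\in S_r$, draw rewards $X_1,\dots,X_{2n_r}$ and compute
$\hat v_i^m=\frac1{2n_r}\sum_{k\le n_r}(X_{2k-1}-X_{2k})^2$ and
$\hat\Phi_i^m(\lambda,x)=\frac1{2n_r}\sum_{k\le2n_r}\phi_{\lambda,x}(X_k)$ for $(\lambda,x)\in\mathcal A_r$. Report these values and wait\;
\textbf{Main step.} Pull each $i\in S_r$ another $N_{mi}$ times, and let $\hat\mu_i^m$ be the mean of these rewards. Run the tests planned in phase $r-s$. Report the results and wait\;
\textbf{Screening.} For $i\in S_r$, set $\hat\mu_i=\frac1M\sum_j\hat\mu_i^j$. Let $b_r$ maximize $\hat\mu_i$, and set $\hat\Delta_i=\hat\mu_{b_r}-\hat\mu_i$. Suspend each arm with $\hat\Delta_i\ge\eps_r/\eta$ and plan its test\;
\textbf{Elimination.} Remove permanently each tested arm with $Z\le\hat\mu_{b_r}-\eps_{r-s}$. Let $S_{r+1}$ consist of the other tested arms and the unsuspended arms of $S_r$\;
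}
\end{algorithm}

For the sharpest mean-gap independent bound we use a \emph{plain variant} without tests. It takes $\eta=1/32$ and $s=\lceil\log_2(KMT)\rceil$, and removes an arm permanently as soon as $\hat\Delta_i>2\eps_r$. In the second summand of $N_{mi}$ it replaces $h_r$ by
\[
h_r'=\min\{h_r,\log(2K+KT/\hat\rho_r)\},\qquad\hat\rho_r=\|A\|^2/(M\eps_r)^2,
\]
with $h'_r=h_r$ if $A=0$.

\section{Regret Analyses}

\subsection{Model Assumptions}

\paragraph{Rewards} The distributions are arbitrary on $[0,1]$. This includes the sub-Gaussian and sub-exponential settings of \cite{xk}, both of which assume that support.

\paragraph{Graphs} The sequence $(G_t)_{t\ge1}$ is independent of the rewards and actions. Let $F_t\ge1$ be the number of rounds, starting with round $t$, needed for a message from every client to reach every other client when messages advance one edge per round. We assume that
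\[
E[F_t\mid G_1,\dots,G_{t-1}]\le D\quad\text{for all }t.
\]
The clients do not know $D$.

\subsection{Regret Analyses}\label{sec:results}

We first record bounds on $D$. Estimates of this kind are standard \cite{clementi}.

\begin{theorem}\label{th:graph}
One may take
\begin{enumerate}
\item[(a)] $D=1+6(1+3\log M)/\min\{1,cM\}$ for i.i.d.\ E-R graphs with edge probability $c>0$;
\item[(b)] $D=1+2(1+d+2\log M)/c$ for i.i.d.\ graphs that contain each edge of a fixed connected graph of diameter at most $d$ with probability at least $c$. Uniform connected graphs satisfy this with $d=1$ and $c=1/2$;
\item[(c)] $D=M$ if every $G_t$ is connected, as for the Markov chain sampler of \cite{xk}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
In (a), the ratio of uninformed to informed clients contracts in expectation. In (b), a message follows a fixed shortest path. In (c), it reaches a new client in every round.
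\end{proof}

Two quantities describe an instance. For a distribution $\nu$ on $[0,1]$, let $W(\nu,\kappa)$ be the supremum of $E_{\nu'}X-E_\nu X$ over distributions $\nu'$ on $[0,1]$ with $\KL(\nu,\nu')\le\kappa$. Put
\[
W_i(\kappa)=\frac1M\sum_mW(\nu_i^m,\kappa),\qquad
\kappa_i(y)=\sup\{\kappa\ge0:W_i(\kappa)\le y\},
\]
with $1/\infty=0$. Thus $\kappa_i(y)$ is the divergence that each client must be allowed in order to raise $\mu_i$ by more than $y$. We use the slightly reduced value
\[
\kappa_i^\eta=(1-\eta)^2\,\kappa_i\big((1-14\eta)\Delta_i\big).
\]
Next, let $\Sigma_y$ consist of the columns of $\Sigma$ with $\Delta_i\le y$, and define the \emph{spectral complexity}
\[
\Gamma(\gamma)=\frac1{M^2}\int_\gamma^\infty\frac{\|\Sigma_y\|^2}{y^2}\,dy\ \le\ \frac{\|\Sigma\|^2}{M^2\gamma}.
\]

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every instance, every $\eta\in(0,1/32]$ and every $\gamma\in(0,1]$, Algorithm~\ref{alg} satisfies
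\begin{equation}\label{eq:main}
E[R_T]\le\sum_{i:\Delta_i\ge\gamma}\frac{\Delta_i\log T}{M\kappa_i^\eta}
+C\,\frac{\log(1/\eta)}{\eta^2}\,H\,\big(\Gamma(\gamma)+K\big)+17D+T\max_{i:\Delta_i<\gamma}\Delta_i,
\end{equation}
where $H=\log\frac{KM\log T}{\eta\gamma}$. The last term vanishes for $\gamma=\Dm$. For each sub-optimal arm,
\[
\frac{\Delta_i}{\kappa_i^\eta}\le\frac{7\bar\sigma_i^2}{\Delta_i}+4
\qquad\text{and}\qquad\lim_{\eta\to0}\kappa_i^\eta=\kappa_i(\Delta_i).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Beyond $O(n_r)$ pulls per arm, the schedule takes $O(h_r\|A\|^2/(M\eps_r)^2)$ rounds, during which the active arms have gaps $O(\eps_r/\eta)$. Summing over phases gives $\Gamma$. By convex duality, $\hat W$ is not much larger than $W_i$, so a test uses about $\log T/\kappa_i^\eta$ pulls over the whole network. Screening may wrongly suspend $i^*$, but the test then returns it. Such an error affects only $O(s)$ phases, which is why screening needs no factor $\log T$.
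\end{proof}

\begin{remark}[\textbf{Specification of the parameter}]
Since $\sum_i\bar\sigma_i^2=\|\Sigma^\top\mathbf1\|^2/M^2$, the choice $\eta=1/32$ gives the bound in the abstract. The choice $\eta=\min\{1/32,(\log T)^{-1/3}\}$ gives
\[
\limsup_{T\to\infty}\frac{E[R_T]}{\log T}\le C^*:=\frac1M\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kappa_i(\Delta_i)}
\]
on every instance. On E-R graphs this holds even if $c\to0$, provided that $c\log T\to\infty$.
\end{remark}

\begin{remark}[\textbf{The number of sub-optimal pulls}]
Take $\gamma=\Dm$. The proof sets aside at most $\log T/\kappa_i^\eta$ pulls of each arm $i$, and bounds the regret of all other pulls by the two middle terms of \eqref{eq:main}. The expected number of sub-optimal pulls per client is therefore at most $\sum_{i:\Delta_i>0}\log T/(M\kappa_i^\eta)$ plus those terms divided by $\Dm$. When $i^*$ is unique, this also bounds the local-mean regret displayed in \cite{xk}.
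\end{remark}

\begin{remark}[\textbf{Comparison with previous work}]
Theorem 2 of \cite{xk} has the term $\sum_i4C_1\log T/\Delta_i^2$. Propositions 8 and 9 there require $C_1\ge8(M+2)\sigma^2$, where $\sigma\ge\max_{m,i}\sigma_i^m$ is known to the clients; the theorem itself prints a smaller value. Our count of pulls replaces the resulting coefficient $M\sigma^2/\Delta_i^2$ by $(\bar\sigma_i^2+\Delta_i)/(M\Delta_i^2)$, up to constants, with no conditioning and no restriction on $c$.

To compare with \eqref{eq:liu}, let $i^*$ be unique. Bounding the spectral norm by the Frobenius norm gives $\Gamma(\Dm)\le\sum_{i\ne i^*}1/(2M\Delta_i)$. Hence, for $\eta=1/32$ and $T\ge KM/\Dm$, our bound is never of larger order than \eqref{eq:liu}. Section~\ref{sec:ex} shows how much smaller it can be.
\end{remark}

We turn to lower bounds. For a matrix $\Sigma\in[0,1/2]^{M\times K}$, let $\mathcal P(\Sigma)$ be the class of instances whose standard deviations are at most $\Sigma$ entrywise. Let $\mathcal P(\Sigma,\Delta)$ be the subclass in which all positive gaps are at least $\Delta>0$.

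\begin{theorem}\label{th:lower}
The following hold for every algorithm, and (a) and (b) hold even with a central server.
\begin{enumerate}
\item[(a)] If $\|\Sigma\|^2/(M^2\Delta)\ge4K$, then some instance in $\mathcal P(\Sigma,\Delta)$ has
\[
E[R_T]\ge\frac1{128}\min\Big\{T\Delta,\frac{\|\Sigma\|^2}{M^2\Delta}\Big\}.
\]
\item[(b)] Let $\mathcal R$ be the supremum of $E[R_T]$ over all instances. For every instance and every $0<\xi\le\Dm$,
\[
E[R_T]\ge\Big(\sum_{i:\Delta_i>0}\frac{\Delta_i}{M\kappa_i(\Delta_i+\xi)}\Big)\log\frac{\xi T}{8\mathcal R}.
\]
For $\xi=\Delta\le1/32$, the sum is at least $\frac1{32M}\sum_i(\bar\sigma_i^2/\Delta+1)$ on some instance in $\mathcal P(\Sigma,\Delta)$, where $\bar\sigma_i$ refers to $\Sigma$. If $E[R_T]=o(T^a)$ for all instances and all $a>0$, then $\liminf_TE[R_T]/\log T\ge C^*$ on every instance.
\item[(c)] On E-R graphs with $M\ge2$, some instance in $\mathcal P(0,1/2)$ has $E[R_T]\ge\frac1{48}\min\{T,1/(cM)\}$.
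\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), we tilt one arm at all clients along a leading left singular vector of $\Sigma$. Averaged over the choice of that arm, any joint action reveals only $O(M^2\Delta^2/\|\Sigma\|^2)$ information. Part (b) is a change of measure that spends the same divergence at every client. Part (c) uses clients that have not yet had a neighbor.
\end{proof}

For example, if $\mathcal R\le T^{2/3}$ and $\Delta\ge8T^{-1/6}$, the logarithm in (b) with $\xi=\Delta$ is at least $\frac16\log T$. The spectral norm also determines the mean-gap independent regret.

\begin{theorem}\label{th:free}
On every instance in $\mathcal P(\Sigma)$, the plain variant satisfies
\[
E[R_T]=O\Big(\frac{\|\Sigma\|}{M}\sqrt{T\log K}+K\log(KMT)+D\Big).
\]
Algorithm~\ref{alg} with $\eta=1/32$ satisfies this bound with $\log(KMT)$ in place of $\log K$.

Conversely, if $\|\Sigma\|\sqrt T/M\ge4K$, every algorithm has $E[R_T]\ge\|\Sigma\|\sqrt T/(128M)$ on some instance in $\mathcal P(\Sigma)$. If $M=K\ge4$, $\Sigma=I/2$ and $T\ge\log K$, every algorithm has $E[R_T]\ge\|\Sigma\|\sqrt{T\log K}/(8M)$ on some instance in $\mathcal P(\Sigma)$.
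\end{theorem}

\begin{proof}[Proof Sketch]
The exponent $h_r'$ makes the expected cost of a first error in phase $r$ comparable to the cost of the phase itself. The lower bounds follow from Theorem~\ref{th:lower}(a) and Fano's inequality.
\end{proof}

\subsection{Other Performance Measures}

\paragraph{Communication cost} Since $n_r\ge2^r$, each client creates $O(\log T)$ reports. It suffices to report the minimum of $\hat\Phi_i^m$ over $x$ for each $\lambda$, so a report holds $O(K\eta^{-1}\log T)$ numbers. Relaying can put $O(M)$ current reports on a link, which is more than gossip algorithms send. On E-R and uniform connected graphs, each client may instead send only its own last two reports. The proofs then hold with $D$ from Theorem~\ref{th:graph}(b) at $d=1$.

\paragraph{Complexity} Besides sample averages, a phase needs one eigenvector computation and, for each suspended arm, the root of an increasing piecewise linear function.

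\section{Illustrative Examples}\label{sec:ex}

Table~\ref{tb} evaluates the bounds for three noise profiles with entries in $\{0,1/2\}$. The earlier bounds cannot distinguish these profiles: they are of order at least $K\log T/(M\Delta)$ and $\sqrt{KT/M}$ in every row.

\begin{table}[h]
\centering
\caption{Orders of the noise-dependent terms when all positive gaps equal $\Delta$}\label{tb}
\begin{tabular}{lccc}
\toprule
Noisy entries & $\sum_i\bar\sigma_i^2/(M\Delta)$ & $\|\Sigma\|^2/(M^2\Delta)$ & $\|\Sigma\|\sqrt T/M$\\
\midrule
All & $K/(M\Delta)$ & $K/(M\Delta)$ & $\sqrt{KT/M}$\\
One client & $K/(M^3\Delta)$ & $K/(M^2\Delta)$ & $\sqrt{KT}/M$\\
Diagonal, $K=M$ & $1/(M^2\Delta)$ & $1/(M^2\Delta)$ & $\sqrt T/M$\\
\bottomrule
\end{tabular}
\end{table}

In the second row, let $\Delta\le1/(16M^2)$ and $T\ge K/(M\Delta)^2$. By Lemma~\ref{le:W}(a), $C^*\le K/(M^3\Delta)$ throughout $\mathcal P(\Sigma,\Delta)$. Yet Theorem~\ref{th:lower}(a) forces regret $K/(512M^2\Delta)$ somewhere in this class. So the asymptotically optimal value $C^*\log T$ cannot bound the regret on the class until $\log T$ is of order $M$.

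In the third row, clients that always pull a common arm face a $K$-armed Bernoulli bandit with gaps divided by $M$. Their worst-case regret is $\Omega(\sqrt{KT}/M)$ for $T\ge K$ \cite{ls}. For large $T$, the spectral schedule gains a factor $\sqrt{K/\log K}$ over every such algorithm.

\section{Conclusions and Future Work}

Heterogeneous noise enters the regret through two Rayleigh quotients of $\Sigma\Sigma^\top$. The quotient at the all-ones vector multiplies $\log T$. The largest quotient gives the cost of finding a good arm and the minimax rate. The random graphs add only their flooding time.

Our lower bound for the spectral term is a worst case over $\mathcal P(\Sigma,\Delta)$, and it matches only up to the factor $H$. We have not shown that the additive $K$ is necessary, and the numerical constants are large. It remains open to remove the knowledge of $T$ and to decide which $\Sigma$ need the factor $\sqrt{\log K}$.

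\appendix

\section{Additional Background Work}

The model of \cite{xk} has been extended to block models \cite{sbm} and heavy-tailed graphs \cite{heavy}, and lower bounds on the order in $T$ appear in \cite{xklower}. Flooding tagged reports of fresh samples, so that all clients decide alike, is also used in \cite{peng}, with equal sample sizes.

Unequal allocations are familiar in pure exploration. R\'eda et al.\ \cite{reda} optimize them within phased elimination for a known common variance, and Russac et al.\ \cite{russac} do so across subpopulations. Closest to our schedule is the eigenvector allocation of Chen et al.\ \cite{chen}, for best-arm identification with unit-variance clients that see different sets of arms. The algebra behind \eqref{eq:schedule} is that of the classical Schur test. Adaptation to unknown variances was studied for one player in \cite{ucbv} and for stratified sampling in \cite{cm}.

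For $M=1$, $C^*$ is the constant of \cite{bk,ht}. Our test rests on the duality of Honda and Takemura \cite{ht} and on betting confidence bounds \cite{wsr}. Products of bets across strata are used in \cite{spertus}. Exploring at low confidence and then verifying follows Karnin \cite{karnin}, and the confidence levels of the plain variant follow Auer and Ortner \cite{ao}.

\section{Proof of results in Section~\ref{sec:results}}

\subsection{Lemmas and Propositions}

We let the algorithm run forever, which only adds nonnegative terms to the regret. For each phase, client, arm and purpose (pilot, schedule or test), draw an independent i.i.d.\ sequence of rewards in advance, and call the whole collection $\mathcal X$. Rewards received while waiting are discarded. Hence all reports and decisions are functions of $\mathcal X$ and do not depend on the graphs. The \emph{workload} of a client is its number of pulls other than waiting pulls.

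\begin{lemma}\label{le:W}
\begin{enumerate}
\item[(a)] For $y>0$, $1/\kappa_i(y)\le2\bar\sigma_i^2/y^2+2/y$. If $\Delta_i>0$, then $\Delta_i/\kappa_i^\eta\le7\bar\sigma_i^2/\Delta_i+4$.
\item[(b)] If $\Delta_i>0$, then $\kappa_i^\eta\to\kappa_i(\Delta_i)$ as $\eta\to0$.
\item[(c)] $\sum_{i:\Delta_i\ge\gamma}\Delta_i/(M\kappa_i^\eta)\le7\Gamma(\gamma)+4K/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ have mean $\mu$ and variance $\sigma^2$, and let $\nu'$ have mean $\mu'$ and satisfy $\KL(\nu,\nu')\le\kappa$.

(a) For $0<\lambda<1$, apply the variational inequality $E_\nu f\le\kappa+\log E_{\nu'}e^f$ to $f=\log(1-\lambda(X-\mu))$. This gives
\[
\lambda(\mu'-\mu)\le\kappa+E_\nu g(\lambda(X-\mu))\le\kappa+\frac{\lambda^2\sigma^2}{2(1-\lambda)}.
\]
Optimizing over $\lambda$ yields $W(\nu,\kappa)\le\sigma\sqrt{2\kappa}+\kappa$, so $W_i(\kappa)\le\bar\sigma_i\sqrt{2\kappa}+\kappa$. Put $q=y/(\bar\sigma_i^2+y)$. At $\kappa=qy/2$ the last bound equals $y(\sqrt{1-q}+q/2)\le y$, which proves the first claim. The second follows from $1-14\eta\ge9/16$ and $1-\eta\ge31/32$.

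(b) Write $U(\kappa)=\mu+W(\nu,\kappa)$. By data processing, $\KL(\nu,\nu')$ is at least the Bernoulli divergence between $\mu$ and $\mu'$. Thus $\mu<1$ implies $U(\kappa)<1$. Replacing $\nu'$ by $e^{-t}\nu'+(1-e^{-t})\delta_1$ increases the divergence by at most $t$, so
\begin{equation}\label{eq:mix}
1-U(\kappa+t)\le e^{-t}(1-U(\kappa)).
\end{equation}
Some client has $\mu_i^m<1$, and therefore $W_i$ is strictly increasing. Every $\kappa<\kappa_i(\Delta_i)$ then has $W_i(\kappa)<\Delta_i$, and so $\kappa\le\kappa_i((1-14\eta)\Delta_i)$ for small $\eta$. Also $\kappa_i^\eta\le\kappa_i(\Delta_i)$ always.

(c) We have $\sum_{i:\Delta_i\le y}\bar\sigma_i^2=\|\Sigma_y^\top\mathbf1\|^2/M^2\le\|\Sigma_y\|^2/M$. Divide by $My^2$ and integrate over $y\ge\gamma$ to get $\sum_{i:\Delta_i\ge\gamma}\bar\sigma_i^2/(M\Delta_i)\le\Gamma(\gamma)$. Now apply (a).
\end{proof}

We use the following duality formula \cite{ht}. For every distribution $\nu$ on $[0,1]$ and every $0<x<1$,
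\begin{equation}\label{eq:dual}
\inf\{\KL(\nu,\nu'):\nu'\text{ on }[0,1],\ E_{\nu'}X\ge x\}=\max_{0\le\lambda\le1/(1-x)}E_\nu\log(1-\lambda(X-x)).
\end{equation}

\begin{lemma}\label{le:bet}
\begin{enumerate}
\item[(a)] Every bet has $0\le\phi_{\lambda,x}\le B$ on $[0,1]$. Moreover, $\phi_{\lambda,x}$ is nondecreasing in $\lambda$, and $\phi_{\lambda,x}\le\lambda$ if $\lambda\le1/2$.
\item[(b)] For every $\nu$ and $0<\kappa\le\ell$, some $(\lambda,x)\in\mathcal A_r$ satisfies
\[
E_\nu\phi_{\lambda,x}+(1-\eta)^2\kappa/\lambda\le W(\nu,\kappa)+2\eps_r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $g$ is convex and nonnegative, $g(0)=0$, and $g(z)\le z^2$ for $|z|\le1/2$. This proves everything except the bound $B$. For that, note that
\begin{equation}\label{eq:psi}
y+\phi_{\lambda,x}(y)=x-\lambda^{-1}\log(1-\lambda(y-x))
\end{equation}
increases in $y$. Since $-\log(1-z)\le z\log(1/\eta)/(1-\eta)\le Bz$ for $0\le z\le1-\eta$, its value at $y=1$ is at most $x+B(1-x)\le B$.

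(b) Write $\mu=E_\nu X$, $W=W(\nu,\kappa)$ and $\eps=\eps_r$. The largest grid value $\bar\lambda$ is at least $\ell/\eps$, so $\kappa/\bar\lambda\le\eps$. If $\mu+W\ge1-\eps$, take $(\bar\lambda,1)$, for which \eqref{eq:psi} gives $E\phi\le1-\mu\le W+\eps$.

Otherwise choose a grid point $x\in(\mu+W,\mu+W+\eps]$, so that $0<x<1$. The left side of \eqref{eq:dual} is at least $\kappa$. A maximizer $\lambda^*$ is therefore positive, and by \eqref{eq:psi},
\[
E\phi_{\lambda^*,x}+\kappa/\lambda^*\le x-\mu\le W+\eps.
\]
If $(1-\eta)\lambda^*<\eps$, take $\lambda=\eps$. Then $\phi_{\lambda,x}\le\eps$ and $(1-\eta)\kappa/\lambda\le\kappa/\lambda^*$, as required. If not, take the largest grid value $\lambda\le(1-\eta)\lambda^*$. This is a bet, and $\phi_{\lambda,x}\le\phi_{\lambda^*,x}$. Either $\lambda>(1-\eta)^2\lambda^*$ or $\lambda=\bar\lambda$, and in both cases $(1-\eta)^2\kappa/\lambda\le\kappa/\lambda^*+\eps$.
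\end{proof}

\begin{lemma}\label{le:wait}
There are random variables $Q_r$ with $E[Q_r\mid\mathcal X]\le4D$ such that each client spends in phase $r$ at most $Q_r$ rounds plus the largest workload of any client in that phase.
\end{lemma}

\begin{proof}
Number the steps $k=1,2,\dots$, two per phase. Let $\tau_k$ be the round in which the last client finishes its work in step $k$. Put $f_k=F_{\tau_k+1}$ and $\tau_0=f_0=0$. Given $\mathcal X$, $\tau_k$ is a stopping time of the graph sequence, so $E[f_k\mid\mathcal X]\le D$.

Every client leaves step $k$ at the end of a round in $[\tau_k,\tau_k+f_k]$. If $\omega_k$ is the largest workload of the step, then $\tau_k\le\tau_{k-1}+f_{k-1}+\omega_k$. A client thus spends at most $f_{k-1}+f_k+\omega_k$ rounds in step $k$. Pilot workloads are equal across clients, so $Q_r=f_{2r-2}+2f_{2r-1}+f_{2r}$ works.
\end{proof}

We next analyze the schedule. Probabilities in Proposition~\ref{pr:schedule} are conditional on the earlier phases.

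\begin{proposition}\label{pr:schedule}
Let $L_r=8h_r\|A\|^2/(M\eps_r)^2$ and $z\ge1$.
\begin{enumerate}
\item[(a)] Apart from tests, a workload in phase $r$ consists of at most $3n_r+1$ pulls of each active arm and at most $L_r$ further pulls of active arms. Two such workloads differ by at most $K+L_r$.
\item[(b)] Each pilot average $\hat Y$, that is, $\hat v_i^m$ or $\hat\Phi_i^m(\lambda,x)$, satisfies
\begin{equation}\label{eq:pilot}
|\hat Y-E\hat Y|\le\eta E\hat Y+z\eps_r
\end{equation}
with probability at least $1-2e^{-zh_r}$.
\item[(c)] Given a pilot in which \eqref{eq:pilot} holds for $\hat v_i^1,\dots,\hat v_i^M$, we have $|\hat\mu_i-\mu_i|\le z\eps_r$ with probability at least $1-2e^{-zh_r}$.
\end{enumerate}
In the plain variant, (a) and (c) hold with $h_r'$ in place of $h_r$.
\end{proposition}

\begin{proof}
The definition of $w_{mi}$ gives
\begin{equation}\label{eq:schur}
\sum_iw_{mi}=\frac{(AA^\top u)_m}{u_m}\le\|A\|^2,\qquad
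\sum_{m:A_{mi}>0}\frac{A_{mi}^2}{w_{mi}}=\sum_{m:A_{mi}>0}\frac{A_{mi}u_m}{(A^\top u)_i}\le1.
\end{equation}
The first relation proves (a).

(b) The variable $\hat Y$ is an average of at least $n_r$ independent copies of some $Y\in[0,B]$. By convexity,
\[
Ee^{\pm\eta Y/B}\le\exp\{(e^{\pm\eta}-1)EY/B\}\le\exp\{(\pm\eta+\eta^2)EY/B\}.
\]
Markov's inequality bounds each tail by $\exp(-n_r\eta z\eps_r/B)\le e^{-zh_r}$.

(c) Since $E\hat v_i^m=(\sigma_i^m)^2$, \eqref{eq:pilot} implies $(\sigma_i^m)^2\le2A_{mi}^2+4z\eps_r$. The error $\hat\mu_i-\mu_i$ is a sum of independent centered terms bounded by $1/n_r$. By \eqref{eq:schur}, its variance satisfies
\[
V=\frac1{M^2}\sum_m\frac{(\sigma_i^m)^2}{N_{mi}}\le\frac{\eps_r^2}{4h_r}+\frac{4z\eps_r}{n_r}.
\]
As $n_r\ge32h_r/\eps_r$, we get $2V+2z\eps_r/(3n_r)\le z\eps_r^2/h_r$, and Bernstein's inequality gives the claim. The same computation applies to $h'_r\le h_r$.
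\end{proof}

Call a pilot \emph{accurate} if \eqref{eq:pilot} holds with $z=1$ for all its averages. In that case $0\le A_{mi}\le\sqrt2\,\sigma_i^m$. The spectral norm is monotone on nonnegative matrices, so
\begin{equation}\label{eq:A}
\|A\|^2\le2\|\Sigma_y\|^2\quad\text{if the pilot is accurate and all active gaps are at most }y.
\end{equation}

\begin{proposition}\label{pr:test}
Consider a test of arm $i$ planned in phase $r$, and condition on the data of phases $1,\dots,r$.
\begin{enumerate}
\item[(a)] The plan is well defined, $\sum_mN'_m\le\ell_r/\hat\kappa+M$, each $N'_m\le4^r\ell_r+1$, and $P(Z\le\mu_i)\le e^{-\ell_r}$.
\item[(b)] If the pilot is accurate, then $P(Z>\mu_i+\hat\Delta_i-4\eps_r)\le e^{-h_r}$.
\item[(c)] If in addition $0<\Delta_i\le\hat\Delta_i+2\eps_r$, then $1/\hat\kappa\le1/\kappa_i^\eta+2/\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use $\eps_r\le\eta\hat\Delta_i$ throughout.

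(a) The function $\hat W$ is continuous and increases strictly to infinity. Taking $\lambda=\eps_r$ in \eqref{eq:What} gives $\hat W(\eps_r^2)\le2\eps_r\le(1-7\eta)\hat\Delta_i$. So $\hat\kappa$ exists, is unique, and is at least $\eps_r^2$. Both size bounds follow from $\sum_m\Lambda/\lambda_m=\ell_r/\hat\kappa$. By \eqref{eq:psi},
\[
Ee^{-\Lambda Z_m}=\Big[e^{-\lambda'_mx_m}\big(1-\lambda'_m(\mu_i^m-x_m)\big)\Big]^{N'_m}\le e^{-\Lambda\mu_i^m}.
\]
The clients are independent, so $Ee^{M\Lambda(\mu_i-Z)}\le e^{-\ell_r}$. Markov's inequality finishes (a).

(b) Let $\bar\Phi=\frac1M\sum_mE_{\nu_i^m}\phi_{\lambda'_m,x_m}$. We have $\lambda'_m\le\lambda_m$ and $\ell_r/(M\Lambda)=\frac1M\sum_m\hat\kappa/\lambda_m$. Lemma~\ref{le:bet}(a) and accuracy give
\begin{equation}\label{eq:EZ}
EZ-\mu_i=\bar\Phi+\frac{\ell_r}{M\Lambda}\le\frac{\hat W(\hat\kappa)+\eps_r}{1-\eta}\le(1-5\eta)\hat\Delta_i.
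\end{equation}
In particular, $\bar\Phi\le\hat\Delta_i$ and $M\Lambda\hat\Delta_i\ge\ell_r$.

For a test reward $X$ of client $m$, put $Y=-\log(1-\lambda'_m(X-x_m))$, so that $Y\le B-2$. Then
\[
\lambda'_m\phi_{\lambda'_m,x_m}(X)=e^{-Y}-1+Y\ge\frac{Y^2}{2+\max\{Y,0\}}\ge\frac{Y^2}B.
\]
Let $t=\eta/(2B)$. Since $tY\le1$, we have $e^{tY}\le1+tY+t^2Y^2$, and hence
$Ee^{t(Y-EY)}\le\exp(t^2B\lambda'_mE\phi_{\lambda'_m,x_m})$.
The variable $M\Lambda(Z-EZ)$ is the sum of $Y-EY$ over all test rewards. Therefore
\[
P(Z-EZ>\eta\hat\Delta_i)\le\exp\{M\Lambda\hat\Delta_i(t^2B-t\eta)\}\le\exp\Big(-\frac{\eta^2\ell_r}{4B}\Big)\le e^{-h_r}.
\]
Combine this with \eqref{eq:EZ} and $4\eta\hat\Delta_i\ge4\eps_r$.

(c) Let $0<\kappa\le\ell$ satisfy $W_i(\kappa)\le(1-14\eta)\Delta_i$. By Lemma~\ref{le:bet}(b), accuracy, and $\Delta_i\le(1+2\eta)\hat\Delta_i$,
\begin{align*}
\hat W\big((1-\eta)^2\kappa\big)&\le(1+\eta)(W_i(\kappa)+2\eps_r)+\eps_r\\
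&\le\big[(1+\eta)(1+2\eta)(1-14\eta)+4\eta\big]\hat\Delta_i\le(1-7\eta)\hat\Delta_i.
\end{align*}
Thus $\hat\kappa\ge(1-\eta)^2\kappa$. Taking the supremum over such $\kappa$ gives $\hat\kappa\ge\min\{\kappa_i^\eta,\ell/2\}$.
\end{proof}

Call phase $r$ \emph{good} if its pilot is accurate, $|\hat\mu_i-\mu_i|\le\eps_r$ for all $i\in S_r$, and every test planned in it has $Z\le\mu_i+\hat\Delta_i-4\eps_r$. Let $\mathcal E$ be the event that $i^*$ is never removed permanently. Call phase $r$ \emph{clean} if $\mathcal E$ holds and all phases with index in $[r-3s-1,r]$ are good. These events are determined by $\mathcal X$.

\begin{proposition}\label{pr:rare}
We have $P(\mathcal E^c)\le1/T$. Phase $r$ fails to be good with probability at most $2^{-14r-15s}$, and its workloads never exceed $2^{3r+5s}$.
\end{proposition}

\begin{proof}
Note that $s\ge7$, $B\le1/\eta$ and $e^{-h_r}\le2^{-17(r+s)}$.

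Suppose a test planned in phase $r$ removes $i^*$. Then either $Z\le\mu_{i^*}$, or some estimate in phase $r+s$ errs by more than $\eps_r=2^s\eps_{r+s}$. Apply Proposition~\ref{pr:test}(a), and Proposition~\ref{pr:schedule} with $z=2^s\ge2\ell$. This gives
\[
P(\mathcal E^c)\le\sum_r\big(e^{-\ell_r}+4KMe^{-2^sh_{r+s}}\big)\le\frac1T\sum_r5KMe^{-h_r}\le\frac1T.
\]

The grid has at most $2^{r+1}$ values of $x$ and $4^r\ell/\eta$ values of $\lambda$, so $KM|\mathcal A_r|\le2^{3r+s+1}$. By Propositions~\ref{pr:schedule} and~\ref{pr:test}(b), phase $r$ fails to be good with probability at most
\[
\big(2KM(|\mathcal A_r|+1)+3K\big)e^{-h_r}\le14\cdot2^{-14r-16s}\le2^{-14r-15s}.
\]

Finally, $n_r\le2^{r+1}h_r/\eta^2$, $\ell_r\le5\ell h_r/\eta^3$ and $\|A\|^2\le MK/2$. Using $h_r\le12\cdot2^{r+s}$, a workload is at most
\[
K(3n_r+1)+L_r+K(4^r\ell_r+1)\le6\cdot4^rh_rK\ell/\eta^3\le2^{3r+5s}.\qedhere
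\]
\end{proof}

\begin{proposition}\label{pr:clean}
Let $y_r=3\eps_r/\eta$. In a clean phase $r$, all active gaps are at most $y_r$, and $\Delta_{b_{r-1}}\le4\eps_r$. Every arm $i$ tested in this phase is removed permanently and satisfies
\[
\eps_{r-s}\le\Delta_i\le y_{r-s},\qquad1/\hat\kappa\le1/\kappa_i^\eta+2/\ell.
\]
\end{proposition}

\begin{proof}
Only positive phase indices are considered. In a good phase $p$ we have $\hat\Delta_i\le\Delta_i+2\eps_p$, so $i^*$ is not suspended. If $i^*\in S_p$, then also $\Delta_i\le\hat\Delta_i+2\eps_p$. On $\mathcal E$, the arm $i^*$ is absent from $S_p$ only if it was suspended in one of the phases $p-s,\dots,p-1$. Hence $i^*\in S_p$ for all $p\in[r-2s-1,r]$.

Consider a test run in a phase $p\in[r-s-1,r]$. It was planned in the good phase $p-s$, and $i^*$ is active in the good phase $p$. Therefore
\[
Z\le\mu_{i^*}-2\eps_{p-s}\le\hat\mu_{b_p}-\eps_{p-s},
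\]
and the tested arm is removed.

It follows that for $p\in[r-s,r]$ with $p\ge2$, each arm of $S_p$ was active and not suspended in phase $p-1$. Its gap is at most $(1/\eta+2)\eps_{p-1}\le y_p$. Similarly $\Delta_{b_{r-1}}\le2\eps_{r-1}=4\eps_r$. Both bounds are trivial in phase $1$.

An arm tested in phase $r$ belongs to $S_{r-s}$, so $\Delta_i\le y_{r-s}$. It was suspended in that phase, so $\Delta_i\ge(1/\eta-2)\eps_{r-s}\ge\eps_{r-s}$. Proposition~\ref{pr:test}(c) gives the bound on $\hat\kappa$.
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
If $P(F_t>k)\le ae^{-bk}$ for all integers $k\ge0$, with $a\ge1$, then $EF_t\le1+(1+\log a)/b$.

(a) By monotone coupling we may assume $c\le1/M$. Suppose $I<M$ clients hold a message. The number of new holders is $J\sim\mathrm{Bin}(M-I,p)$, where $p=1-(1-c)^I\in[cI/2,cI]$. With $J'\sim\mathrm{Bin}(M-I-1,p)$, we have $EJ'\le I$, and Jensen's inequality gives
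\[
E\frac J{I+J}=(M-I)p\,E\frac1{I+1+J'}\ge\frac{(M-I)p}{3I}\ge\frac{c(M-I)}6.
\]
The potential $M/I-1$ falls by $\frac MI\cdot\frac J{I+J}$, so its expectation contracts by a factor $1-cM/6$. It starts below $M$, and it is at least $1/M$ until it vanishes. A union bound over senders gives $P(F_t>k)\le M^3e^{-cMk/6}$.

(b) Along a fixed shortest path, a message advances with conditional probability at least $c$ in each round. Hence
\[
P(F_t>k)\le M^2P(\mathrm{Bin}(k,c)<d)\le M^2e^d\big(1-c(1-e^{-1})\big)^k\le M^2e^{d-ck/2}.
\]
Adding a given edge maps the connected graphs without it injectively to those with it. So each edge of a uniform connected graph has probability at least $1/2$.

(c) In a connected graph, some edge leaves every nonempty proper set of informed clients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The claims about $\kappa_i^\eta$ are in Lemma~\ref{le:W}. Pulls of arms with gap below $\gamma$ cost at most the last term of \eqref{eq:main}, so we count only the other pulls. Put $\beta=BH/\eta^2$. Whenever $y_r\ge\gamma$, we have $h_r=O(H)$ and $\ell_r=\ell+O(\beta)$.

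\emph{Phases that are not clean.} The event $\mathcal E^c$ contributes at most $1$. On $\mathcal E$, a phase $q$ that is not good can affect the cleanness of phases $q,\dots,q+3s+1$ only. By Lemma~\ref{le:wait} and Proposition~\ref{pr:rare}, the expected time that a client spends in such phases is at most
\[
\sum_{q\ge1}2^{-14q-15s}\big(2^{3q+14s+4}+4D(3s+2)\big)\le1+D.
\]

Now let $r$ be clean. By Lemma~\ref{le:wait} and Proposition~\ref{pr:schedule}(a), a client waits at most $Q_r+K+L_r$ rounds plus the total number of test pulls of the phase. By Proposition~\ref{pr:clean}, each waiting pull costs at most $4\eps_r\le y_r$. If $y_r<\gamma$, only test pulls need to be counted. There are four contributions.

\emph{Common pulls.} Arm $i$ is active in a clean phase only if $2^r\le3/(\eta\Delta_i)$. Its $3n_r+1$ pulls per phase therefore cost
\[
\Delta_i\sum_{r:y_r\ge\Delta_i}(3n_r+1)=O(\beta).
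\]
The total over all arms is $O(\beta K)$.

\emph{The schedule.} The $L_r$ further pulls and $L_r$ waiting rounds cost at most $2y_rL_r$. By \eqref{eq:A},
\[
2y_rL_r\le\frac{288h_r}{\eta^2M^2}\cdot\frac{\|\Sigma_{y_r}\|^2}{y_r}\le\frac{576h_r}{\eta^2M^2}\int_{y_r}^{2y_r}\frac{\|\Sigma_y\|^2}{y^2}\,dy.
\]
The intervals do not overlap, so the sum over $y_r\ge\gamma$ is $O(\beta\Gamma(\gamma))$.

\emph{Communication and rounding.} The $Q_r+K$ waiting rounds cost at most $\sum_r4\eps_r(4D+K)=16D+4K$ in expectation.

\emph{Tests.} Each arm $i$ is tested in at most one clean phase $r$, because it is then removed. Let $q=r-s$, and let $N=\sum_mN'_m$ be the size of the test. Its pulls add $\Delta_iN/M$ to $R_T$. The associated waiting adds at most
\[
4\eps_rN=4\cdot2^{-s}\eps_qN\le\frac{\Delta_iN}{M\ell}.
\]
If $\Delta_i<\gamma$, neither is counted, since $4\eps_r\le\Delta_i$. Otherwise $y_q\ge\gamma$, and the two together are at most
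\[
\Big(1+\frac1\ell\Big)\frac{\Delta_i}M\Big[\ell_q\Big(\frac1{\kappa_i^\eta}+\frac2\ell\Big)+M\Big]
\le\frac{\Delta_i\ell}{M\kappa_i^\eta}+O(\beta)\Big(\frac{\Delta_i}{M\kappa_i^\eta}+1\Big).
\]
By Lemma~\ref{le:W}(c), the last summands add up to $O(\beta(\Gamma(\gamma)+K))$.

Adding all contributions and using $B=O(\log(1/\eta))$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use three standard facts \cite[Chapters 14--15]{ls}. By the chain rule, the divergence between the $t$-round histories under two instances $\nu,\nu'$ is $\sum_{m,i}E_\nu[n_{m,i}(t)]\,\KL(\nu_i^m,\nu_i'^m)$; the graphs have the same law under both and contribute nothing. Pinsker's inequality bounds total variation by $\sqrt{\KL/2}$. The Bretagnolle--Huber inequality states that $P(\mathcal F)+P'(\mathcal F^c)\ge\frac12e^{-\KL(P,P')}$ for every event $\mathcal F$.

Let $Y_i(t)=\sum_mn_{m,i}(t)/(Mt)$. Let $\pi(\sigma,\theta)$ put mass $(1\pm\theta)/2$ on $\frac12\pm\sigma$. It has mean $\frac12+\sigma\theta$ and standard deviation at most $\sigma$. For $|\theta|\le1/2$, its divergence from $\pi(\sigma,0)$ is at most $\theta^2$ in either direction.

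(a) Obtain $\Sigma'$ from $\Sigma$ by setting the entries below $2M\Delta$ to zero. All entries are at most $1/2$, so each removed entry has square at most $M\Delta$. Hence $\|\Sigma-\Sigma'\|^2\le M^2K\Delta\le\|\Sigma\|^2/4$, and $\|\Sigma'\|\ge\|\Sigma\|/2$. Choose a nonnegative unit vector $u$ such that $v=\Sigma'^\top u$ has norm $\|\Sigma'\|$.

Let instance $0$ have $\nu_i^m=\pi(\Sigma'_{mi},0)$. For each $i$ with $v_i>0$, define instances $+i$ and $-i$ by changing arm $i$, at the clients with $\Sigma'_{mi}>0$, to
\[
\pi(\Sigma'_{mi},\pm\theta_{mi}),\qquad\theta_{mi}=M\Delta u_m/v_i.
\]
At these clients $v_i\ge\Sigma'_{mi}u_m$, so $\theta_{mi}\le M\Delta/\Sigma'_{mi}\le1/2$. The global mean of arm $i$ becomes $\frac12\pm\Delta$, so both instances lie in $\mathcal P(\Sigma,\Delta)$.

Let $t=\min\{T,\lceil\|\Sigma'\|^2/(8M^2\Delta^2)\rceil\}$. Over the first $t-1$ rounds, the divergence from instance $0$ to either of $\pm i$ is at most $d_i=\sum_mE_0[n_{m,i}(t-1)]\theta_{mi}^2$. Each client makes one pull per round, so
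\[
\sum_{i:v_i>0}v_i^2d_i\le M^2\Delta^2\sum_mu_m^2\,(t-1)\le\frac{\|v\|^2}8.
\]
Thus some $i$ has $d_i\le1/8$. The actions up to round $t$ use only the first $t-1$ rounds of observations. Applying Pinsker's inequality twice gives $E_{+i}Y_i(t)-E_{-i}Y_i(t)\le1/2$. The two expected regrets then add up to at least
\[
\Delta t\big(1-E_{+i}Y_i(t)+E_{-i}Y_i(t)\big)\ge\Delta t/2.
\]
One of them is at least $\Delta t/4$, which proves (a).

(b) Fix a sub-optimal arm $i$ and a finite $\kappa$ with $W_i(\kappa)>\Delta_i+\xi$. Change this arm by divergence at most $\kappa$ at each client, so that its global mean becomes at least $\mu_{i^*}+\xi$. Let $R$ and $R'$ be the expected regrets before and after the change, and let $\mathcal F=\{Y_i(T)\ge1/2\}$. Then $R\ge\xi TP(\mathcal F)/2$ and $R'\ge\xi TP'(\mathcal F^c)/2$. The chain rule and the Bretagnolle--Huber inequality give
\begin{equation}\label{eq:BH}
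\kappa\sum_mE[n_{m,i}(T)]\ge\log\frac{\xi T}{4(R+R')}.
\end{equation}
Let $\kappa\downarrow\kappa_i(\Delta_i+\xi)$ and sum over arms to get the first claim; arms for which this value is infinite contribute zero. For the asymptotic claim, any fixed $\kappa>\kappa_i(\Delta_i)$ is admissible for some fixed $\xi>0$, and the right side of \eqref{eq:BH} is then at least $(1-o(1))\log T$.

For the remaining claim, let an arm with the smallest $\bar\sigma_i$ pay the constant $\frac12+\Delta$, and let the other arms have distributions $\pi(\sigma_i^m,0)$. Suppose $W_i(\kappa)\le2\Delta$ for one of the latter. By \eqref{eq:mix}, $(1-e^{-\kappa})/2\le2\Delta$, so $\kappa\le8\Delta\le1/4$. Tilting by $\theta=\sqrt\kappa$ then shows that $\bar\sigma_i\sqrt\kappa\le2\Delta$. Hence
\[
\frac\Delta{\kappa_i(2\Delta)}\ge\max\Big\{\frac18,\frac{\bar\sigma_i^2}{4\Delta}\Big\}\ge\frac1{16}\Big(1+\frac{\bar\sigma_i^2}\Delta\Big).
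\]
Omitting the smallest of $K\ge2$ such terms loses at most half of their sum.

(c) Let $\lfloor M/2\rfloor\ge M/3$ clients receive $1$ from every arm. In instance $j\in\{1,2\}$, the other clients receive $1$ from arm $j$ and $0$ from the rest. All positive gaps are at least $1/2$. For $t\le1+1/(2cM)$, a client of the first kind has had no neighbor before round $t$ with probability at least $1/2$. On that event its action has the same law in both instances, and every arm is sub-optimal in at least one of them. The two regrets add up to at least $\frac1{12}\min\{T,1/(2cM)\}$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
\emph{The plain variant.} Let $\rho_r=2\|\Sigma\|^2/(M\eps_r)^2$. Say that phase $r$ succeeds if all its variance estimates satisfy \eqref{eq:pilot} with $z=1$ and all its global mean estimates are within $\eps_r$. The first condition implies $\hat\rho_r\le\rho_r$. By Proposition~\ref{pr:schedule}, the conditional probability of failure is at most
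\[
2KMe^{-h_r}+2K\Big(e^{-h_r}+\frac{\rho_r}{KT}\Big)\le\frac{1+2\rho_r}T.
\]
If phases $1,\dots,r-1$ succeed, then $i^*\in S_r$ and all arms of $S_r$ have gap at most $8\eps_r$. From phase $r$ on, only arms of $S_r$ are pulled. So a first failure in phase $r$ accounts for expected regret at most $8\eps_r(1+2\rho_r)$ from that phase on.

If phase $r$ succeeds as well, Lemma~\ref{le:wait} and Proposition~\ref{pr:schedule}(a) bound its cost by
\[
\sum_{i\in S_r}\Delta_i(3n_r+1)+8\eps_r\big(Q_r+K+16\psi(\rho_r)\big),\qquad\psi(\rho)=\rho\log(2K+KT/\rho).
\]
Here we used that $\psi$ is increasing, with $\psi(0)=0$.

Let $\gamma=\max\{1/T,\|\Sigma\|\sqrt{\log(2K)/T}/M\}$. If all phases with $\eps_r\ge\gamma$ succeed, the later ones cost at most $8\gamma T$ in total. For $\eps_r=\gamma z$ with $z\ge1$, we have $\rho_r\le2T/(z^2\log(2K))$, and so
\[
\eps_r\big(\rho_r+\psi(\rho_r)\big)=O\big(\gamma T(1+\log z)/z\big).
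\]
These values of $z$ form a geometric progression with ratio $2$, so the terms add up to $O(\gamma T)$. In the same phases $h_r=O(\log(KMT))$ and $\Delta_i\le8\eps_r$, so the $3n_r+1$ pulls cost $O(\log(KMT))$ per arm overall. The other terms add up to $O(K+D)$ in expectation. This proves the first bound.

\emph{Algorithm~\ref{alg}.} Let $\gamma=\max\{1/T,\|\Sigma\|\sqrt{\log(KMT)/T}/M\}$. If $\gamma>1$, the claim follows from $R_T\le T$. Otherwise apply Theorem~\ref{th:main}, together with Lemma~\ref{le:W}(c), $\Gamma(\gamma)\le\|\Sigma\|^2/(M^2\gamma)$ and $H=O(\log(KMT))$.

\emph{Lower bounds.} The first is Theorem~\ref{th:lower}(a) with $\Delta=\|\Sigma\|/(M\sqrt T)$. For the second, start from $\nu_i^m=\pi(\sigma_i^m,0)$. Let instance $i$ change $\nu_i^i$ to $\pi(1/2,\theta)$, where $\theta^2=\log K/(4T)\le1/4$. All positive gaps of this instance equal $\theta/(2M)$, and the divergence of its history from that of the starting instance is at most $T\theta^2$. Regard the arm pulled by a uniformly chosen client in a uniformly chosen round as a guess of $i$. Fano's inequality gives
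\[
\frac1K\sum_iE_iY_i(T)\le\frac{T\theta^2+\log2}{\log K}\le\frac34.
\]
Some instance therefore has expected regret at least $T\theta/(8M)=\|\Sigma\|\sqrt{T\log K}/(8M)$.
\end{proof}

\end{document}
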